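# RIGIDITY OF TRANSLATION-EQUIVARIANT NONEXPANSIVE ALGORITHMS FOR SYSTEMS OF EQUILIBRIUM AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic algorithms in a real Hilbert space that commute with translations and evaluate $k$ nonexpansive mappings in $N$ rounds of finitely many adaptive calls. No linearity, continuity or measurability is assumed. Suppose that the dimension is at least two and that, for all data, the output is a nonexpansive function of the starting point. We prove that the displacement is then, up to a fixed vector, a nonnegative combination of the observed residuals in which each mapping has a constant total weight. The possible weights are exactly those with sum at most $N$. We also prove, in every dimension, that an algorithm which is always $K$-Lipschitz in its starting point is $KN$-Lipschitz in strictly nonexpansive data. These theorems give lower bounds for solving systems and for stable gradient methods.

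**Keywords.** Generalized equilibrium problem; Nonexpansive mapping; Parallel algorithm; Algorithmic stability; Kirszbraun's theorem.

**2020 Mathematics Subject Classification.** 47H09, 47J25, 65K15, 90C60.

## 1. Introduction

Throughout, $\mathscr H\neq\{0\}$ is a real Hilbert space. A mapping $S:\mathscr H\to\mathscr H$ is *nonexpansive* if $\|Sx-Sy\|\le\|x-y\|$ for all $x,y$, and *strictly nonexpansive* if this inequality is strict for $x\ne y$. A mapping $A$ is *$\mu$-inverse strongly monotone* if $I-2\mu A$ is nonexpansive.

Let $\Upsilon:\mathscr H\times\mathscr H\to\mathbb R$ be a bifunction. We always assume the conditions of Blum and Oettli [1]: $\Upsilon$ vanishes on the diagonal, is monotone, is upper hemicontinuous in the first variable, and is convex and lower semicontinuous in the second. The *generalized equilibrium problem* asks for a point $x$ with

$$\Upsilon(x,y)+\langle Ax,y-x\rangle\ge0,\quad\forall y\in\mathscr H.\tag{1.1}$$

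For $r>0$, the resolvent $J_rz$ is the unique $p$ such that $\Upsilon(p,y)+\frac1r\langle y-p,p-z\rangle\ge0$ for all $y$. The mapping $2J_r-I$ is nonexpansive [2], and the solutions of (1.1) are the fixed points of $J_r(I-rA)$.

In 2018, extending work of Zhang and Hao [3], Abkar, Shekarbaigi and Aghamohammadi [4] treated a system of such problems with the iteration

$$\begin{cases}\omega_n=\dfrac1k\displaystyle\sum_{j=1}^kJ_{r_n,j}(x_n-r_nA_jx_n),\\[2mm] x_{n+1}=\beta_nx_n+(1-\beta_n)W_n\big(\alpha_nf(W_nx_n)+(1-\alpha_n)\omega_n\big).\end{cases}\tag{1.2}$$

Here $f$ is a contraction and $W_n$ is the mapping of Shimoji and Takahashi [5] generated by nonexpansive mappings $S_1,\dots,S_n$. Like many methods in this area, (1.2) combines its data by composition and by averaging with prescribed weights. This makes every iterate a nonexpansive function of the starting point. It also gives each problem only the weight $1/k$, however badly that problem is violated.

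Could a line search, an extrapolation, a greedy choice or some other nonlinear device do better and remain nonexpansive? More broadly, what can a nonexpansive algorithm look like?

Answers are known when the form of the algorithm is prescribed. Burrage and Butcher [6] and Dahlquist and Jeltsch [7] gave algebraic conditions for contractivity of Runge–Kutta methods. Ryu [8] and Morin, Banert and Giselsson [9] characterized classes of splitting methods built from linear combinations. In 2026, Boudou, Le Bars, Gupta and Bellet [10] proved that a rule for aggregating the values of several operators at one point preserves monotonicity only if it is positively affine. This is the closest predecessor of our first theorem.

In optimization, Hardt, Recht and Singer [11] derived stability with respect to the data from the nonexpansiveness of each gradient step. Chen, Jin and Yu [12] showed that such stability limits the rate of convergence. Attia and Koren [13] proved that Nesterov's method can amplify a change of starting point exponentially.

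We prescribe no form. We consider all deterministic algorithms that commute with translations and evaluate nonexpansive mappings $T_1,\dots,T_k$ in $N$ rounds of finitely many calls. Resolvents with parameters fixed in advance and inverse strongly monotone mappings enter through $2J_r-I$ and $I-2\mu A$. Let $G_Tx$ be the output obtained from the starting point $x$. Our hypotheses concern only this final output.

**(i)** If $\dim\mathscr H\ge2$ and $G_T$ is nonexpansive for all data, then

$$x-G_Tx\in c+\sum_{j}\lambda_j\operatorname{conv}\{z-T_jz:\ T_j\text{ was evaluated at }z\},$$

where $c$ and $\lambda_j\geq0$ depend neither on $x$ nor on the data. The weights that occur are exactly those with $\sum_j\lambda_j\le N$ (Theorems 3.1 and 3.3).

**(ii)** If $G_T$ is $K$-Lipschitz for all data, then $\|G_Tx-G_{T'}x\|\le KN\|T-T'\|_\infty$ for strictly nonexpansive $T,T'$ (Theorem 3.2).

**(iii)** When $\dim\mathscr H\ge\max\{2,k\}$, we characterize all nonexpansive algorithms in this class that call each mapping once (Theorem 3.4). Some of them are nonlinear.

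Two consequences stand out. First, for $k\ge2$, $N\ge k/4$ and $\dim\mathscr H\ge2$, anchored equal-weight averaging is optimal within a factor of two, for the largest residual of a consistent system, among all nonexpansive algorithms in our class. Second, an algorithm in our class that uses only gradients and attains the accelerated rate $O(N^{-2})$ for smooth convex minimization has worst-case Lipschitz constant at least of order $N$ in its starting point.

## 2. Preliminaries

A *datum* is a $k$-tuple $T=(T_1,\dots,T_k)$ of nonexpansive self-mappings of $\mathscr H$. We regard it as one mapping from the disjoint union of $k$ copies of $\mathscr H$ into $\mathscr H$. Points of this union are called *sites*, and two sites are compared only when they lie in the same copy. We say that $T$ is *strict on* a set $D$ of sites if $\|Tp-Tq\|<\|p-q\|$ for all distinct $p,q\in D$. Put

$$\|T-T'\|_\infty=\sup_z\|Tz-T'z\|,\qquad T^hz=T(z+h)-h\quad(h\in\mathscr H).$$

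Note that $\|T^h-T\|_\infty\le2\|h\|$.

**Definition 2.1.** An *$N$-round scheme* is a deterministic rule of the following kind. In each of $N$ rounds it chooses a finite, possibly empty, set of sites and receives the values of $T$ there. It then returns a vector $\Gamma(T)$. The choices and the returned vector are arbitrary functions of the values received earlier. The output from the starting point $x$ is

$$G_Tx=x+\Gamma(T^x).$$

The scheme is *$K$-stable* if $G_T$ is $K$-Lipschitz for every datum, that is,

$$\|h+\Gamma(T^h)-\Gamma(T)\|\le K\|h\|,\quad\forall T,\ \forall h.\tag{2.1}$$

A $1$-stable scheme is called *nonexpansive*.

The formula for $G_T$ says only that the algorithm commutes with translations. For example, any finite number of steps of (1.2) with $r_n=r\le2\min_j\mu_j$ is a nonexpansive scheme, if $f$ is counted among the data.

The sites called in computing $\Gamma(T)$, together with their values, form the *run* of $T$. The set of these sites is $Q(T)$. If $S=T$ on $Q(T)$, then $S$ has the same run and $\Gamma(S)=\Gamma(T)$. Likewise, two data with the same first $m$ rounds have the same sites in round $m+1$.

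**Remark 2.2.** Requiring stability only for data that come from bifunctions does not enlarge the class of schemes, since (2.1) involves finitely many values of $T$. Indeed, let $z_i\mapsto w_i$ be nonexpansive on a finite set. The monotone set of pairs $\big(\frac{z_i+w_i}2,\frac{z_i-w_i}{2r}\big)$ has a maximal monotone extension $B$ with bounded range, and hence with full domain [14, Chapter 21]. The bifunction $\Upsilon(x,y)=\max_{u\in Bx}\langle u,y-x\rangle$ satisfies our assumptions, and $(2J_r-I)z_i=w_i$.

Kirszbraun's theorem states that a Lipschitz mapping from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant [15, Chapter 1]. If the mapping is bounded, we may take a bounded extension by projecting onto a ball. We write $\mathscr S$ for the convex set of bounded data with Lipschitz constant less than one.

In the next lemma, the proof of (a) is a device of Kopecká [16], and (b) is the equality case in the classical proof of Kirszbraun's theorem.

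**Lemma 2.3.** *Let $\dim\mathscr H<\infty$, let $D$ be a finite set of sites, let $F:D\to\mathscr H$ be nonexpansive, and let $S$ be a bounded datum.*

*(a) If $\|F-S\|\le\delta$ on $D$, then $F$ extends to a datum within uniform distance $\eta=(\delta^2+4\delta\|S\|_\infty)^{1/2}$ of $S$.*

*(b) Suppose that a site $z$ lies in the convex hull of no subset of $D$ on which $F$ is isometric. Then there is $w$ with $\|w-Fq\|<\|z-q\|$ for all $q\in D$.*

*(c) If $S$ is strict on $D$, then $S$ is a uniform limit of members of $\mathscr S$ that agree with $S$ on $D$.*

*Proof.* We work in each copy separately.

(a) The assignments $(z,0)\mapsto Sz$ and $(q,\eta)\mapsto Fq$ define a nonexpansive mapping on a subset of $\mathscr H\times\mathbb R$, because

$$\|Sz-Fq\|^2\le(\|Sz-Sq\|+\delta)^2\le\|z-q\|^2+\eta^2.$$

Extend it, and restrict the extension to $\mathscr H\times\{\eta\}$.

(b) We may assume $D\ne\emptyset$. Let $w$ minimize $\max_{q}\|w-Fq\|/\|z-q\|$. Then $w=\sum\alpha_qFq$ is a convex combination, with positive coefficients, over some of the $q$ attaining the maximum. Otherwise a small step towards their convex hull would lower it. If the minimum were at least one, then

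$$\begin{aligned}\sum\alpha_q\|z-q\|^2&\le\sum\alpha_q\|w-Fq\|^2=\tfrac12\sum\alpha_p\alpha_q\|Fp-Fq\|^2\\&\le\tfrac12\sum\alpha_p\alpha_q\|p-q\|^2=\sum\alpha_q\|z-q\|^2-\Big\|z-\sum\alpha_qq\Big\|^2.\end{aligned}$$

Thus $z=\sum\alpha_qq$ and $F$ would be isometric on these points, contrary to the hypothesis.

(c) Extend $S|_D$ to $S_1\in\mathscr S$, and take $(1-\theta)S+\theta S_1$ with $\theta\downarrow0$. □

**Lemma 2.4.** *Let $P$ be a finite set of sites, $0\le L<1$ and $\rho>0$. For all sufficiently small $h\neq0$, with a threshold depending only on $P,L,\rho$, the following holds. If $T$ is a bounded $L$-Lipschitz datum, $\kappa\le1$, and $\|m_p\|\le\kappa\|h\|$ for $p\in P$, then there is a datum $S$ such that*

*(1) $S=T$ on $P$ and outside the balls $B(p,\rho)$, $p\in P$;*

*(2) $S(p+h)=Tp+m_p$ for $p\in P$;*

*(3) $\|S-T\|_\infty\le3\|h\|$, and $S$ has Lipschitz constant at most $\max\{\kappa,(1+L)/2\}$.*

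*Proof.* Decrease $\rho$ so that the balls are disjoint. Let $\pi$ be the identity outside them. In $B(p,\rho)$, let $\pi$ act radially, sending radii in $[0,2\|h\|]$ to $0$ and mapping $[2\|h\|,\rho]$ affinely onto $[0,\rho]$. Then $\pi$ moves points by at most $2\|h\|$ and has Lipschitz constant at most $\rho/(\rho-2\|h\|)$. Set

$$Sz=T(\pi z)+\sum_{p\in P}\Big(1-\frac{\|z-p-h\|}{\|h\|}\Big)_+m_p,$$

where each summand lives on the copy containing $p$. The first term is constant on each ball $B(p,2\|h\|)$, and the sum vanishes outside these balls. All assertions follow. □

**Lemma 2.5.** *Let $O$ be an open convex subset of a separable Banach space. Let $F_0,F_1,\dots$ be Lipschitz mappings from $O$ into finite-dimensional spaces, and let $\mathscr D$ be the set where all of them are Gâteaux differentiable. If $y,y+\psi\in O$, then*

$$\|F_0(y+\psi)-F_0(y)\|\le\sup_{w\in\mathscr D}\|DF_0(w)\psi\|.$$

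*Proof.* By the theorem of Aronszajn and Phelps ([17], [15, Chapter 6]), each $F_i$ is Gâteaux differentiable outside a Borel set that is null for every translate of every nondegenerate Gaussian measure. By Fubini's theorem there are arbitrarily small $\xi$ with $y+\xi+t\psi\in\mathscr D$ for almost all $t\in[0,1]$. Integrate along these segments and let $\xi\to0$. □

## 3. Main Results

Let $U_j(T,x)$ be the finite set of residuals $z-T_jz$ at the points $z$ where $T_j$ is evaluated in computing $G_Tx$.

**Theorem 3.1.** *Let $\dim\mathscr H\ge2$. For every nonexpansive scheme there are a unique vector $c$ and unique weights $\lambda_1,\dots,\lambda_k\ge0$ such that, for every datum $T$ and every $x$,*

$$x-G_Tx\in c+\sum_{j:\lambda_j>0}\lambda_j\operatorname{conv}U_j(T,x).\tag{3.1}$$

*In particular, every run calls every mapping of positive weight. If the scheme leaves common fixed points fixed, then $c=0$.*

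*Proof.* It suffices to take $x=0$. We begin with a comparison principle. Let $T,T'$ be data and $v\ne0$. Suppose that for every $j$ and all $u\in U_j(T,0)$ and $u'\in U_j(T',0)$, either $u'=u$ or $\langle u'-u,v\rangle>0$. We claim that

$$\langle\Gamma(T')-\Gamma(T),v\rangle\le0.\tag{3.2}$$

Let $z,z'$ be sites of the two runs with residuals $u,u'$, and put $d=z'+tv-z$. For all large $t$ and all such pairs,

$$\|(T'z'+tv)-Tz\|^2-\|d\|^2=\|u'-u\|^2-2\langle u'-u,d\rangle\le0.$$

Kirszbraun's theorem therefore gives a datum $S$ with $S=T$ on $Q(T)$ and $S^{tv}=T'$ on $Q(T')$. By (2.1), $\|tv+\Gamma(T')-\Gamma(T)\|\le\|tv\|$, which implies (3.2).

Next we consider translations, for which the argument is essentially that of [10]. For $a\in\mathscr H^k$, let $\Lambda(a)=-\Gamma(T)$, where $T_jz=z-a_j$. If only $a_j$ is changed, by $e\neq0$, then (3.2) applies to every $v$ with $\langle e,v\rangle>0$. Hence $\Lambda$ changes by a nonnegative multiple of $e$.

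Fix the coordinates other than $a_j$. Around a nondegenerate triangle of values of $a_j$, the three increments sum to zero, so the three multipliers coincide. Since $\dim\mathscr H\ge2$, any two segments are joined by a chain of such triangles. Thus $\Lambda(a)=\lambda_ja_j+b$, with $\lambda_j\ge0$ and $b$ independent of $a_j$.

Now change another coordinate by $e$. The increment $(\lambda_j'-\lambda_j)a_j+b'-b$ lies in $\mathbb Re$ for every $a_j$, which forces $\lambda_j'=\lambda_j$. Therefore

$$\Lambda(a)=c+\sum_j\lambda_ja_j$$

with constant $c$ and $\lambda_j$.

Finally, let $T$ be arbitrary and $v\neq0$. Choose any $a_j$ with $\langle a_j,v\rangle>\langle u,v\rangle$ for all $u\in U_j(T,0)$. By (3.2),

$$\langle-\Gamma(T)-c,v\rangle\le\sum_j\lambda_j\langle a_j,v\rangle.$$

If $U_j(T,0)$ is empty, then $a_j$ is unrestricted and so $\lambda_j=0$. Taking the infimum over $a$, we obtain

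$$\langle-\Gamma(T)-c,v\rangle\le\sum_{j:\lambda_j>0}\lambda_j\max_{u\in U_j(T,0)}\langle u,v\rangle.$$

The separation theorem gives (3.1). Uniqueness follows by testing translations, and the last assertion by testing $T_j=I$. □

**Theorem 3.2.** *In any real Hilbert space, every $K$-stable $N$-round scheme satisfies*

$$\|G_Tx-G_{T'}x\|\le KN\|T-T'\|_\infty\tag{3.3}$$

*for all $x$ and all data $T,T'$ consisting of strictly nonexpansive mappings.*

The idea is to imitate a change in the values of one round by a small change of starting point. The difficulty is that the scheme may detect the imitation by calling sites very close to earlier ones. We first prove (3.3) with a much larger constant, and then use differentiability to reach $KN$.

*Proof.* In Steps 1–3, $\mathscr H$ is finite-dimensional. We use downward induction on the number $m$ of initial rounds that two data have in common. For $m=N$ their outputs are equal. For a fixed history of $m<N$ rounds, let $P_0$ be its set of sites, and let $P$ consist of $P_0$ and the sites of round $m+1$.

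Steps 1 and 2 show that, for some $C=C(K,N)$,

$$\|\Gamma(T)-\Gamma(T')\|\le C\|T-T'\|_\infty,\quad\forall T,T'\in\mathscr S.\tag{3.4}$$

**Step 1. Proof of (3.4) when $\dim\mathscr H\ge2$.** Assume the estimate with a constant $b$ for members of $\mathscr S$ sharing $m+1$ rounds. Let $T\ne T'$ in $\mathscr S$ share $m$ rounds and be $L$-Lipschitz, where $L<1$. All data on the segment between them have this history and this Lipschitz bound. Subdividing the segment, we may assume that $\varepsilon=\|T-T'\|_\infty$ is as small as needed in terms of $L$ and $P$.

Choose $h$ with $\|h\|=2\varepsilon$. For $F\in\{T,T'\}$, apply Lemma 2.4 to $F$ with $\kappa=1$ and

$$m_p=h\quad(p\in P_0),\qquad m_p=Tp-Fp\quad(p\in P\setminus P_0).$$

The resulting datum $S_F$ satisfies

$$S_F=F\ \text{on }P,\qquad S_F^h=T\ \text{on }P_0,\qquad S_F^h=T-h\ \text{on }P\setminus P_0.\tag{3.5}$$

It need not belong to $\mathscr S$, since it is isometric on the segments $[p,p+h]$, $p\in P_0$. We perturb it so that the later calls avoid these segments.

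For a bounded datum $S$ and $g\ne0$, let $Q,Q'$ be the sites of the first $l$ rounds of $S$ and $S^g$. Call $(S,g)$ *$l$-admissible* if

- $S=S^g=T$ on $P_0$;
- $Q$ and $Q'+g$ are disjoint;
- $\|Sp-Sq\|<\|p-q\|$ for all distinct $p,q\in Q\cup(Q'+g)$, except for the pairs $\{p,p+g\}$ with $p\in P_0$.

For small $\varepsilon$, the pair $(S_F,h)$ is $(m+1)$-admissible. Indeed, $\|m_p\|<\|h\|$ on $P\setminus P_0$, and $L\|p-q\|+2\|h\|<\|p-q\|-\|h\|$ for distinct $p,q\in P$.

We claim that an $l$-admissible pair $(S,g)$ with $m<l<N$ can be approximated arbitrarily well by an $(l+1)$-admissible pair $(\tilde S,\tilde g)$ such that

$$\tilde S=S\ \text{on }Q,\qquad\tilde S^{\tilde g}=S^g\ \text{on }Q'.\tag{3.6}$$

Let $Q_1,Q_1'$ be the sites of the first $l+1$ rounds of $S$ and $S^g$. Condition (3.6) preserves these sets. Since $\dim\mathscr H\geq2$, we can choose $\tilde g$ near $g$ and parallel to no nonzero difference of points of $Q_1\cup Q_1'$. Then $Q_1$ and $Q_1'+\tilde g$ are disjoint, and neither meets an open segment $(p,p+\tilde g)$ with $p\in P_0$.

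Condition (3.6) prescribes values on $Q\cup(Q'+\tilde g)$. For $\tilde g$ close to $g$, the exceptional pairs remain isometric and all other pairs remain strict. The prescribed values differ from those of $S$ by at most $2\|\tilde g-g\|$. By Lemma 2.3(a), they have an extension $S_1$ close to $S$. Apply Lemma 2.3(b) to the new sites one at a time, and then Kirszbraun's theorem. This gives a second bounded extension $S_2$, which is strict on all nonexceptional pairs in $Q_1\cup(Q_1'+\tilde g)$. For small $\theta>0$, the datum $\tilde S=(1-\theta)S_1+\theta S_2$ proves the claim.

Starting from $(S_F,h)$, we thus reach a nearby $N$-admissible pair $(\tilde S,\tilde g)$. Both $\tilde S$ and $\tilde S^{\tilde g}$ are strict on the sites of their own runs. Lemma 2.3(c) replaces them by nearby data $Y_F,Z_F\in\mathscr S$ with the same runs. By (2.1) and Lemma 2.4(3), we can arrange that

$$\|Y_F-F\|_\infty\le8\varepsilon,\qquad\|Z_F-F\|_\infty\le12\varepsilon,\qquad\|\Gamma(Y_F)-\Gamma(Z_F)\|\le3(K+1)\varepsilon.$$

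By (3.5) and (3.6), each of the pairs $(T,Y_T)$, $(Z_T,Z_{T'})$ and $(Y_{T'},T')$ shares $m+1$ rounds. Hence

$$\|\Gamma(T)-\Gamma(T')\|\le(41b+6K+6)\varepsilon,$$

which completes the induction.

**Step 2. Proof of (3.4) when $\mathscr H=\mathbb R$.** We use the larger class $\mathscr A$ of bounded data whose difference quotients lie in $[-L,1]$ for some $0\le L<1$. Assume the estimate with a constant $b$ for members of $\mathscr A$ sharing $m+1$ rounds, and let $T,T'\in\mathscr A$ share $m$ rounds. By passing through $\min\{T,T'\}$, at the cost of a factor two, we may assume $T'\le T$.

On each copy choose a nonincreasing Lipschitz function $\nu:\mathbb R\to[0,|P|]$ that drops by at least one between consecutive points of $P$. For small $\delta>0$, put

$$F_s=\max\{T',\ T-\delta(s-\nu)_+\},\quad s=0,1,2,\dots$$

These data have difference quotients in $[-L',1]$, with $L'<1$ independent of $s$ and $\delta$. They share the first $m$ rounds and satisfy $F_s-\delta\le F_{s+1}\le F_s$. Moreover, $F_0=T$, and $F_s=T'$ once $s\ge|P|+\|T-T'\|_\infty/\delta$. For consecutive $p<q$ in $P$, the inequality $s+1-\nu(p)\le s-\nu(q)$ gives the upper bound in

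$$-L'(q-p)\le F_s(q)-F_{s+1}(p)\le q-p.\tag{3.7}$$

Fix $s$, and prescribe the values $w_p=F_s(p)$ and $w_{p+\delta}=F_{s+1}(p)+\delta$ for $p\in P$. They differ from the values of $F_s$ by at most $2\delta$. By (3.7), for small $\delta$ their difference quotients lie in $[-L'',1]$, where $L''=(1+L')/2$. With $\omega(t)=\max\{t,-L''t\}$, the functions

$$S_-(z)=\max_a\{w_a-\omega(a-z)\},\qquad S_+(z)=\min_a\{w_a+\omega(z-a)\}$$

interpolate these values, have difference quotients in $[-L'',1]$, and satisfy $S_-\le F_s+2\delta$ and $S_+\ge F_s-2\delta$.

Put $S=\max\{S_-,\min\{F_s,S_+\}\}$, with $S=F_s$ on copies that miss $P$. Then $S\in\mathscr A$. On $P$ we have $S=F_s$ and $S^\delta=F_{s+1}$. Also $\|S-F_s\|_\infty\le2\delta$ and $\|S^\delta-F_{s+1}\|_\infty\le5\delta$. The induction hypothesis and (2.1) yield

$$|\Gamma(F_s)-\Gamma(F_{s+1})|\le(7b+K+1)\delta.$$

Summing over $s$ and letting $\delta\to0$ completes the induction.

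**Step 3. The constant $KN$ for smooth data.** Let $X$ be the separable Banach space of $k$-tuples of $C^1$ mappings that vanish at infinity together with their derivatives, with the $C^1$ norm. Let $\mathscr U=X\cap\mathscr S$, an open convex subset of $X$. We show that

$$\|\Gamma(T)-\Gamma(T')\|\le K(N-m)\|T-T'\|_\infty\tag{3.8}$$

whenever $T,T'\in\mathscr U$ share $m$ rounds. Assume this for $m+1$, and fix a history of $m$ rounds. The members of $\mathscr U$ with this history form an open convex subset $O$ of a translate of

$$X_0=\{\phi\in X:\phi=0\text{ on }P_0\}.$$

Let $E_n$ be the set of $T\in O$ for which no site of $Q(T)\setminus P$ lies within distance $1/n$ of $P$. These sets cover $O$. They need not be measurable, but for nonempty $E_n$ the function $d_n=\operatorname{dist}_X(\cdot,E_n)$ is Lipschitz. So is $\Gamma$, by (3.4). Let $T\in O$ be a point where $\Gamma$ and all the $d_n$ are Gâteaux differentiable. By Lemma 2.5, it suffices to prove

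$$\|D\Gamma(T)\psi\|\le K(N-m)\quad\text{for }\psi\in X_0,\ \|\psi\|_\infty\le1.\tag{3.9}$$

Put $Q=Q(T)$. For $q\in Q$, choose smooth functions $\chi_q$ with values in $[0,1]$, disjoint compact supports and $\chi_q(q)=1$. Fix a unit vector $v$. Choose arbitrary vectors $e_p$ of norm at most one for $p\in P\setminus P_0$, and set

$$e_p=v\quad(p\in P_0),\qquad e_q=DT(q)v\quad(q\in Q\setminus P).$$

We claim that every $\phi\in X_0$ with $\phi(q)=e_q-v$ on $Q$ satisfies

$$\|v+D\Gamma(T)\phi\|\le K.\tag{3.10}$$

Take $n$ with $T\in E_n$. The function $d_n$ has a minimum at $T$, so its derivative there is zero. Hence there are $T_t\in E_n$ with $\|T_t-T-t\phi\|_X=o(t)$ as $t\downarrow0$. By (3.4),

$$\Gamma(T_t)=\Gamma(T)+tD\Gamma(T)\phi+o(t).$$

Fix $\kappa\in(0,1)$, and apply Lemma 2.4 to $T_t$ with $h=-tv$, $m_p=-\kappa te_p$ and $\rho=1/(2n)$. For small $t$, the resulting data $S_t$ have a common Lipschitz bound less than one. Since $T_t\in E_n$, we have $S_t=T_t$ on $Q(T_t)$, so $\Gamma(S_t)=\Gamma(T_t)$.

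Put $F_t=S_t^{-tv}$. Then

$$\begin{aligned}F_tp&=T_tp-\kappa te_p+tv=Tp+(1-\kappa)te_p+o(t),&&p\in P,\\F_tq&=T_t(q-tv)+tv=Tq+o(t),&&q\in Q\setminus P.\end{aligned}$$

For small $t$, the mapping $F_t+\sum_{q\in Q}\chi_q\,(Tq-F_tq)$ belongs to $\mathscr S$ and agrees with $T$ on $Q$. Thus (3.4) gives

$$\|\Gamma(F_t)-\Gamma(T)\|\le C(1-\kappa)t+o(t).$$

On the other hand, (2.1) gives $\|tv+\Gamma(S_t)-\Gamma(F_t)\|\le Kt$. Divide by $t$, let $t\downarrow0$, and then let $\kappa\uparrow1$. This proves (3.10).

Now let $\psi$ be as in (3.9), and put $\chi=\sum_{p\in P\setminus P_0}\chi_p$. Let $\phi_0$ be a choice of $\phi$ corresponding to $e_p=0$ on $P\setminus P_0$. Then (3.10) applies to both $\phi_0+\chi\psi$ and $\phi_0-\chi\psi$. Subtracting, we obtain $\|D\Gamma(T)(\chi\psi)\|\le K$. The remainder $(1-\chi)\psi$ vanishes on $P$, so the induction hypothesis gives $\|D\Gamma(T)((1-\chi)\psi)\|\le K(N-m-1)$. This proves (3.9), and hence (3.8).

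**Step 4. General data and general spaces.** First let $\dim\mathscr H<\infty$ and $T,T'\in\mathscr S$. Multiply both by a compactly supported function with values in $[0,1]$ that equals one on $Q(T)\cup Q(T')$ and has a very small Lipschitz constant. The products belong to $\mathscr S$, have the same outputs, and are no farther apart. Their mollifications belong to $\mathscr U$. By (3.4) and (3.8), the estimate (3.3) holds on $\mathscr S$ at $x=0$.

Now let $\mathscr H$ be arbitrary. After a translation, assume $x=0$. Choose a nonzero finite-dimensional subspace $V$ containing the sites, values and outputs of the runs of $T$ and $T'$, and let $P_V$ be the orthogonal projection onto it. For a datum $F$ on $V$, put

$$\hat F=FP_V+I-P_V,\qquad\Gamma_V(F)=P_V\Gamma(\hat F).\tag{3.11}$$

One call of $F$ gives one value of $\hat F$, and $\widehat{F^h}=\hat F^h$ for $h\in V$. So $\Gamma_V$ is a $K$-stable $N$-round scheme on $V$.

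Let $\pi$ project $V$ onto a ball containing the sites of both runs. The bounded data $P_VT\pi$ and $P_VT'\pi$ are at most $\|T-T'\|_\infty$ apart, and are strict on $Q(T)$ and $Q(T')$, respectively. By Lemma 2.3(c), they are uniform limits of data in $\mathscr S$ on which $\Gamma_V$ equals $\Gamma(T)$ and $\Gamma(T')$. This gives (3.3). □

**Theorem 3.3.** *Let $\dim\mathscr H\ge2$ and $N\ge1$. Nonnegative numbers $\lambda_1,\dots,\lambda_k$ are the weights of a nonexpansive $N$-round scheme if and only if $\sum_j\lambda_j\le N$.*

*Proof.* Put $\lambda=\sum_j\lambda_j$. If $\lambda\le N$, take $G_T=\big(I-\frac1N\sum_j\lambda_j(I-T_j)\big)^N$.

Conversely, the mapping $\beta(z)=z/\sqrt{1+\|z\|^2}$ is injective and $1$-inverse strongly monotone. Hence $T_j=I-\eta\beta$ and $T_j'=T_j-a$ are strictly nonexpansive for $0<\eta\le1$. For a unit vector $a$, Theorems 3.1 and 3.2 give

$$\lambda(1-2\eta)\le\|\Gamma(T)-\Gamma(T')\|\le N.$$

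Let $\eta\to0$. □

The same computation with $\lambda=N$ shows that the constant in Theorem 3.2 is sharp for $K=1$.

Suppose now that a scheme calls each mapping exactly once, in an order that may depend on the values received. Its run is determined by the tuple $u\in\mathscr H^k$ of observed residuals, and translations realize every such tuple. Write $x-\Phi_j(u)$ for the point at which $T_j$ is called. For two tuples $u,u'$, put $\Delta u_j=u_j'-u_j$ and $\Delta\Phi_j=\Phi_j(u')-\Phi_j(u)$. The following condition is a nonlinear form of the algebraic conditions in [6, 7].

**Theorem 3.4.** *Let $\dim\mathscr H\ge\max\{2,k\}$. A scheme that calls each mapping exactly once is nonexpansive if and only if $G_Tx=x-c-\sum_j\lambda_ju_j$, with constant $c$ and $\lambda_j\ge0$, and*

$$\Big\|\sum_j\lambda_j\Delta u_j\Big\|^2\le\sum_j\lambda_j\big(\|\Delta u_j\|^2+2\langle\Delta u_j,\Delta\Phi_j\rangle\big),\quad\forall u,u'\in\mathscr H^k.\tag{3.12}$$

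*Proof.* By Kirszbraun's theorem, the tuples $u,u'$ occur for one datum, at starting points $x$ and $x+h$, exactly when

$$2\langle\Delta u_j,h\rangle\ge\|\Delta u_j\|^2+2\langle\Delta u_j,\Delta\Phi_j\rangle,\quad j=1,\dots,k.\tag{3.13}$$

Together, (3.12) and (3.13) give $\|h-\sum_j\lambda_j\Delta u_j\|\le\|h\|$. This proves sufficiency.

For necessity, Theorem 3.1 gives the form of $G_T$. If the $\Delta u_j$ are linearly independent, choose $h$ giving equality throughout (3.13). Nonexpansiveness then yields (3.12). We rewrite that inequality as $\langle M(u')-M(u),u'-u\rangle\ge0$ in $\mathscr H^k$, where

$$M(u)_j=\lambda_j\Big(u_j+2\Phi_j(u)-\sum_i\lambda_iu_i\Big).$$

For arbitrary $u,u'$, choose $e\in\mathscr H^k$ with independent components, and put $d=(u'-u)/2$ and $w_s=u+d+se$. By the case already proved, $s\mapsto\langle M(w_s),e\rangle$ is nondecreasing, hence locally bounded. For all but finitely many $s$, both $d+se$ and $d-se$ have independent components. Adding the inequalities for $(u,w_s)$ and $(w_s,u')$ gives

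$$\langle M(u')-M(u),d\rangle+s\langle2M(w_s)-M(u)-M(u'),e\rangle\ge0.$$

Let $s\to0$. □

## 4. Applications and Examples

We first show that both operations in the definition of $\omega_n$ in (1.2) are forced, up to relaxation and the choice of weights. Part (a) is the nonexpansive counterpart of the result of [10].

**Corollary 4.1.** *Let $\dim\mathscr H\ge2$.*

*(a) If a nonexpansive scheme calls its data only at the starting point and leaves common fixed points fixed, then $G_T$ is a fixed convex combination of $I,T_1,\dots,T_k$.*

*(b) Fix $r,\mu>0$. Suppose that a nonexpansive scheme calls each of $A$ and $J_r$ once, and that its fixed points are the solutions of (1.1) for every $\Upsilon$ and every $\mu$-inverse strongly monotone $A$. Then it equals $(1-\theta)I+\theta J_r(I-rA)$ for a constant $\theta>0$.*

*Proof.* In (a), all calls can be made in one round, so Theorems 3.1 and 3.3 apply.

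For (b), start at $0$, and write the values received as $Az_1=a$ and $J_rz_2=p=z_2-rb$. By Theorem 3.1, the output is $-c-\alpha a-\beta b$ with constant $c$ and $\alpha,\beta\ge0$. For $A\equiv a$ and $\Upsilon(x,y)=\langle b,y-x\rangle$, the origin solves (1.1) exactly when $a+b=0$. Hence $c=0$ and $\alpha=\beta>0$.

Take $b=-a$. The run is unchanged if we replace $A$ by $x\mapsto a+(x-z_1)/\mu$, or instead replace $\Upsilon$ by $\langle b+x-p,y-x\rangle$. The origin remains fixed, while the unique solutions are $z_1$ and $p$, respectively. Thus $z_1=p=0$ and $z_2=-ra$.

Since $z_2$ varies with $a$, the call of $A$ must come first. So $z_1=0$ and $z_2=-ra$ in every run, and the output is $-\alpha(a+b)=(\alpha/r)p$. □

Next we determine the cost of passing from one mapping to a system.

**Corollary 4.2.** *Let $\dim\mathscr H\ge2$, $k\ge2$, $N\ge k/4$ and $R>0$. Then*

$$\frac R2\sqrt{\frac kN}\le\inf\ \sup\ \max_j\|G_Tx-T_jG_Tx\|\le R\sqrt{\frac kN}.$$

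*The infimum is over all nonexpansive $N$-round schemes, and the supremum is over all data with a common fixed point within distance $R$ of $x$. The upper bound holds for $G_Tx=y_N$, where*

$$y_0=x,\qquad y_{n+1}=\frac1{n+2}\,x+\frac{n+1}{n+2}\cdot\frac1k\sum_{j=1}^kT_jy_n.\tag{4.1}$$

*Proof.* By Theorem 3.3, after renumbering, $\lambda_1+\lambda_2\le2N/k$. Choose orthonormal $e_1,e_2$ with $\langle c,e_1\rangle\le0$. Put $s=\frac12\sqrt{k/N}\le1$ and $v_{1,2}=se_1\pm\sqrt{1-s^2}\,e_2$. Define

$$T_jz=z-\min\{sR,\ 2\langle v_j,z\rangle_+\}\,v_j\quad(j=1,2),\qquad T_j=I\quad(j>2).$$

These mappings are nonexpansive and fix $0$. Start at $x=Re_1$, and put $y=G_Tx$. By (3.1),

$$\langle y,e_1\rangle\ge R-(\lambda_1+\lambda_2)s^2R\ge R/2.$$

So $2\langle v_j,y\rangle\ge sR$ for $j=1$ or $j=2$, and the corresponding residual has norm $sR$.

The scheme (4.1) is nonexpansive by induction. We use the known Lyapunov argument for Halpern's iteration [18, 19]. Put $g_n=y_n-\frac1k\sum_jT_jy_n$ and

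$$V_n=\tfrac12n(n+1)\|g_n\|^2+(n+1)\langle g_n,y_n-x\rangle.$$

Substituting (4.1) into $\frac12\|g_{n+1}-g_n\|^2\le\langle g_{n+1}-g_n,y_{n+1}-y_n\rangle$ gives $V_{n+1}\le V_n$. Thus $V_N\le0$. For a common fixed point $p$ with $\|x-p\|\le R$, it follows that

$$\frac1k\sum_j\|y_N-T_jy_N\|^2\le2\langle g_N,y_N-p\rangle\le2R\|g_N\|-N\|g_N\|^2\le\frac{R^2}N.\qquad\square$$

The factor $\sqrt k$ is caused by nonexpansiveness. The greedy step $y\mapsto(y+T_jy)/2$, with $j$ maximizing the residual, lowers $\|y-p\|^2$ by at least a quarter of the largest squared residual. Its best iterate in $N$ rounds therefore has largest residual at most $2R/\sqrt N$, for every $k$.

The next result requires stability only on gradient data.

**Corollary 4.3.** *Consider an $N$-round scheme defined on the data $T=I-2\nabla\varphi$, where $\varphi$ is convex with $1$-Lipschitz gradient. Suppose that $G_T$ is $K$-Lipschitz for all such $\varphi$. Then, for $R>0$,*

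$$\sup_\varphi\big(\varphi(G_Tx)-\min\varphi\big)\ge\frac{R^2}{8KN+2},$$

*where $\varphi$ ranges over such functions with a minimizer within distance $R$ of $x$.*

*Proof.* Take $x=0$, and apply (3.11) to a line $V\cong\mathbb R$. For every nonexpansive $F$ on $V$, the datum $\hat F$ is of gradient type, so $\Gamma_V$ is $K$-stable.

Let $\eta=R/(4KN+1)$ and $\theta\in(0,1)$. Define $\psi$ by $\psi(0)=0$ and

$$\psi'(t)=(1-\theta)\max\{-\eta,\min\{t,\eta\}\}+\theta\eta\tanh(t/\eta).$$

The data $I-2\psi'(\cdot\mp R)$ are strictly nonexpansive and at most $4\eta$ apart. By Theorem 3.2, their outputs differ by at most $4KN\eta$. So one output is at distance at least $R-2KN\eta$ from its minimizer $\pm R$. Since $\psi(t)\ge(1-\theta)(\eta|t|-\eta^2/2)$, its error is at least $(1-\theta)R^2/(8KN+2)$. Let $\theta\to0$. □

Thus a guarantee of order $R^2/N^2$ forces $K$ to grow at least linearly in $N$. For $K=1$ the bound is asymptotically sharp: gradient descent with the steps of Teboulle and Vaisbourd [20], which lie in $(0,2)$, has error at most $(1+o(1))R^2/(8N)$.

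We close with two examples. The first shows that the calls of a nonexpansive scheme can be nonlinear, although its weights are constant.

**Example 4.4.** Let $\dim\mathscr H\ge2$ and $\Phi:\mathscr H\to\mathscr H$. Consider

$$u_1=x-T_1x,\qquad u_2=(I-T_2)(x-\Phi(u_1)),\qquad G_Tx=x-\tfrac12(u_1+u_2).$$

Condition (3.12) reads $\frac14\|\Delta u_1-\Delta u_2\|^2+\langle\Delta u_2,\Delta\Phi\rangle\ge0$. Minimizing over $\Delta u_2$ gives $\|\Delta\Phi\|^2\le\langle\Delta u_1,\Delta\Phi\rangle$. So the scheme is nonexpansive exactly when $\Phi$ is firmly nonexpansive. The choice $\Phi=0$ gives the arithmetic mean, and the projection onto a ball gives a nonlinear scheme.

**Example 4.5.** The following three hypotheses cannot be removed.

(a) *Dimension in Theorem 3.1.* On $\mathbb R$, the scheme $G_T=\max\{T_1,T_2\}$ is nonexpansive and has no constant weights.

(b) *Commutation with translations.* The mapping $\theta T_1+(1-\theta)T_2$ is nonexpansive even if $\theta\in[0,1]$ is a discontinuous function of $T_1(0)$. The conclusions of Theorems 3.1 and 3.2 then fail.

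(c) *Strictness in Theorem 3.2.* On $\mathbb R$, compute $y=(x+Tx)/2$. Return $y+(1-|x-y|)_+$ if $T(y+2)=y-2$ and $T(y-2)=y+2$, and return $y$ otherwise. If the test succeeds at $y_0$, then $T$ is the reflection on $[y_0-2,y_0+2]$ and $y_0$ is its only fixed point. In that case

$$G_Tx=\tfrac12(x+Tx)+(1-|x-y_0|)_+,\quad\forall x.$$

The first term is constant on the support of the second, so the scheme is nonexpansive. However, $G_T0=1$ for $T=-I$, while $G_T0=0$ for $T=-I+\varepsilon\tanh$ with $0<\varepsilon<1$.
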